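# Behavioral Feedback for LQG Control with Short Windows and Finite Precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal Linear Quadratic Gaussian (LQG) controller of a system with $n$ states is known to be a static gain on an input-output window of length $n$. We determine what static feedback can achieve with a window of any length $L\ge1$, under the standard LQG assumptions and a zero initial window. If the window is stored exactly, a discontinuous nonlinear feedback attains the optimal average cost already for $L=1$. If the stored samples carry causal errors of size at most $\sigma$, and the optimal controller is nonzero, the least worst-case excess cost has exact order $\sigma^{2mL/(mL+d_L)}$ as $\sigma\to0$. Here $m$ is the number of inputs, and $d_L$ is the dimension of the $L$-step unobservable subspace of the minimal LQG controller. The result covers multivariable and unstable systems and needs no genericity assumption. We also identify the windows for which linear gains attain, approach, or stay away from the optimal cost.

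## I. Introduction

A behavioral controller computes its input from a finite record of recent inputs and outputs. It has no internal state, which makes it a convenient object to learn from data. Al Makdah, Krishnan, Katewa and Pasqualetti [1] showed that this structure loses nothing in LQG control: the optimal input is a static linear function of a window whose length is the state dimension. They left the choice of the window open, and they assumed that its samples are exact. This paper treats every window length and accounts for the accuracy of the samples.

**Related work.** Guo et al. [2] studied the uniqueness of the gain of [1] and how to learn it from demonstrations. The closest result on shorter windows is due to Sadamoto and Tanaka [3, Theorem 1]. For strictly causal controllers, they show that a linear gain with window $L$ is optimal if the plant and the minimal LQG controller are $L$-step observable. Lee et al. [4] proved that minimum-norm input-output representations have stable non-minimal modes, a property with a classical scalar precursor [5]. Truncating the Kalman filter gives a cost error that decays geometrically in $L$ [6]. These results require a sufficiently long window, and they do not determine the best cost of a fixed short one.

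The idea of hiding information in the low digits of an input goes back to Bismut [7] and to Sandell and Athans [8], who allow inputs to be read exactly. Park and Sahai [9] analyzed noisy signaling of this kind in scalar problems with two controllers. Limits on a separate memory or communication channel are studied in [10]–[12]. In our problem there is no separate memory. Every stored bit perturbs the plant, and it is erased after $L$ steps.

**Contributions.** First, we find the exact order, as $\sigma\to0$, of the least excess cost of static behavioral feedback, for every window and every standard LQG problem with a nonzero optimal controller (Theorem 2.1). To our knowledge this law is new. Second, we construct a time-invariant nonlinear feedback that achieves this order for all admissible recording errors. With exact records, a simple adaptation of [7], [8] reduces the window of [1] from $n$ to one at no cost. Third, we complement [2]–[4] with necessary and sufficient window lengths for linear gains, which show when nonlinearity is unavoidable (Lemma 3.1).

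**Notation.** We use $\|\cdot\|$ for the maximum norm and its induced norm, and $\dagger$ for the Moore–Penrose inverse. The vector $y_{[s,t)}$ stacks $y(s),\dots,y(t-1)$. We write $a\lesssim b$ if $a\le\kappa b$ for a constant $\kappa$ that depends only on the problem data and on $L$. A matrix is stable if its spectral radius is less than one.

## II. Problem setup and main results

We study the system

$$
x(t+1)=Ax(t)+Bu(t)+w(t),\qquad y(t)=Cx(t)+v(t),\qquad t\ge0, \tag{1}
$$

with $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$ and $y(t)\in\mathbb R^p$. The vectors $x(0)\sim\mathcal N(0,\Sigma_0)$, $w(t)\sim\mathcal N(0,Q_w)$ and $v(t)\sim\mathcal N(0,R_v)$ are mutually independent. The cost is

$$
\mathcal J=\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{t=0}^{T-1}\big(x(t)^{\mathsf T}Q_xx(t)+u(t)^{\mathsf T}R_uu(t)\big). \tag{2}
$$

Our standing assumptions are those of [1]: $Q_x,Q_w\succeq0$ and $R_u,R_v\succ0$, the pairs $(A,B)$ and $(A,Q_w^{1/2})$ are controllable, and the pairs $(A,C)$ and $(A,Q_x^{1/2})$ are observable.

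An input is *causal* if $u(t)$ is a Borel function of $y(0),\dots,y(t)$ and of a random seed $\omega$ that is independent of $(x(0),w,v)$. The least cost $\mathcal J^*$ of a causal input is attained by the stabilizing compensator given by the separation principle [13], [1, Appendix A]. Fix a **minimal** realization of it,

$$
x_c(t+1)=Ex_c(t)+Fy(t),\qquad u(t)=Gx_c(t)+Hy(t), \tag{3}
$$

of order $n_c\le n$. Its trajectories satisfy

$$
u_{[s,s+j)}=\mathcal O_jx_c(s)+\mathcal T_jy_{[s,s+j)}, \tag{4}
$$

where $\mathcal O_j$ stacks $G,GE,\dots,GE^{j-1}$, and $\mathcal T_j$ is block lower triangular Toeplitz with first block column $H,GF,\dots,GE^{j-2}F$. Define

$$
d_L=\dim\ker\mathcal O_L,\qquad \gamma_L=\frac{mL}{mL+d_L}.
$$

A *recorder of precision* $\sigma\ge0$ stores values $\tilde u(t),\tilde y(t)$ with

$$
\|\tilde u(t)-u(t)\|\le\sigma,\qquad \|\tilde y(t)-y(t)\|\le\sigma .
$$

Each record may be any Borel function of $t$, of $\omega$, and of the inputs and outputs produced up to that moment. This covers quantization, independent bounded noise, and errors chosen by an adversary who observes the inputs and outputs. The *rounding recorder* replaces each entry $\alpha$ by $\sigma\lfloor\alpha/\sigma\rfloor$. Signals and records at negative times are zero.

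A *behavioral feedback with window* $L$ is a Borel map $f$ applied as

$$
u(t)=f(\tilde y_z(t)),\qquad \tilde y_z(t)=\big(\tilde u(t-L),\dots,\tilde u(t-1),\ \tilde y(t-L),\dots,\tilde y(t)\big). \tag{5}
$$

The error-free window is denoted by $y_z(t)$. Let

$$
\mathcal J_{L,\sigma}=\inf_f\ \sup_{\text{recorders of precision }\sigma}\mathcal J .
$$

In this notation, [1] shows that $\mathcal J_{n,0}=\mathcal J^*$, with a linear minimizer.

**Theorem 2.1 (Behavioral LQG control with an arbitrary window).** *Let $L\ge1$.*

*(i) For $\sigma=0$, some behavioral feedback with window $L$ has cost $\mathcal J^*$.*

*(ii) Suppose that the transfer function of (3) is not identically zero. There are $c_1,c_2,\sigma_0>0$, depending only on the problem data and on $L$, such that*

$$
c_1\,\sigma^{2\gamma_L}\ \le\ \mathcal J_{L,\sigma}-\mathcal J^*\ \le\ c_2\,\sigma^{2\gamma_L}\qquad\text{for }0<\sigma\le\sigma_0. \tag{6}
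$$

*The lower bound holds for the rounding recorder alone, even if (5) is replaced by a time-varying randomized law $u(t)=f_t(\tilde y_z(t),\omega)$.* □

The proof is given in Appendices A–D. The exponent has a simple interpretation. Perturbing the input by $\delta$ costs about $\delta^2$, and it frees about $mL\log_2(\delta/\sigma)$ bits in the window. The leading digits of the window leave $d_L$ coordinates of the compensator state undetermined, and describing these to accuracy $\delta$ takes $d_L\log_2(1/\delta)$ bits. The two counts agree when $\delta=\sigma^{\gamma_L}$.

Reaching this count requires each input to carry only a fraction $1/L$ of the missing bits. Yet *every* set of $L$ consecutive inputs must determine the state, which keeps moving and is unbounded. Our feedback divides the binary positions into $L$ classes and writes one class at each step.

**Example 1 (One lag for a second-order system).** Take the discretized Doyle system of [1, Example 3], which is unstable and has $n=2$ and $m=p=1$. The gain reported there corresponds to the transfer function

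$$
\frac{-4.7434\,q^2+5.8461\,q}{q^2+0.103\,q+0.0366}.
$$

Its zeros are real and its poles are not, so $n_c=2$, $d_1=1$ and $d_2=0$. The least excess cost is $\Theta(\sigma)$ for $L=1$, and $\Theta(\sigma^2)$ for each $L\ge2$. By Lemma 3.1 below, linear gains with $L=1$ stay a fixed amount above $\mathcal J^*$, even with exact records. □

## III. Implications for the design of behavioral controllers

We now compare Theorem 2.1 with linear feedback $u(t)=\mathcal K\tilde y_z(t)$. Let $\nu=\min\{L\ge1:d_L=0\}$, so that $\nu\le n$. Let $\mathcal V$ be the last block row of $[\,\mathcal O_{L+1}\ \ \mathcal T_{L+1}\,]$, and set

$$
\mathcal W=\begin{bmatrix}\mathcal O_L&[\,\mathcal T_L\ \ 0\,]\\0&I_{p(L+1)}\end{bmatrix}.
$$

Along trajectories of (3), the matrices $\mathcal V$ and $\mathcal W$ map $(x_c(t-L),y_{[t-L,t+1)})$ to $u(t)$ and $y_z(t)$, respectively.

**Lemma 3.1 (Windows required by linear gains).** *Let $L\ge1$.*

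*(i) If $L\ge\nu$, the gain $\mathcal K_L=\mathcal V\mathcal W^\dagger$ is internally stabilizing, and $\mathcal J-\mathcal J^*\lesssim\sigma^2$ for every recorder of precision $\sigma\ge0$.*

*(ii) For $\sigma=0$, a constant gain with cost $\mathcal J^*$ exists if and only if $L\ge\nu$. In that case it is unique if and only if $mL=n_c$.*

*(iii) For $\sigma=0$, the infimum of the cost over constant gains equals $\mathcal J^*$ if and only if $mL\ge n_c$.* □

The existence of an optimal gain for $L\ge\nu$ is the counterpart of [3], and the stability of the minimum-norm choice follows the idea of [4], [5]. Appendix E contains a full proof in our setting.

### A. When nonlinear feedback is needed

For $L\ge\nu$ we have $\gamma_L=1$, so $\mathcal K_L$ already achieves the order in (6). For $mL<n_c$, the excess cost of linear gains is bounded away from zero, while that of nonlinear feedback vanishes with $\sigma$. If $\mathcal O_L$ has full rank, these are the only two cases.

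### B. Trading window length for word length

Suppose that $n_c\ge1$ and that $\mathcal O_L$ has full rank. The rank condition always holds when $m=1$. Then $\gamma_L=\min\{1,mL/n_c\}$. If samples are rounded to $\beta$ fractional bits, the least excess cost as $\beta\to\infty$ is

$$
\Theta\big(2^{-2\beta\min\{1,\;mL/n_c\}}\big).
$$

For $mL\le n_c$, the exponent depends on the window and the word length only through the product $\beta L$. Longer windows do not improve the exponent further.

## IV. Conclusion and future work

We determined the order of the best performance of static behavioral feedback for every window, as the recording error tends to zero. One lag suffices with exact records. With finite precision, the loss is governed by the part of the optimal controller that the window cannot observe.

Our feedback for short windows is model-based and discontinuous, and it starts from a zero window. We have not optimized the constants in (6), and we make no claim about uniqueness of the solutions of the coupled Riccati equations in [1]. Natural next questions concern Lipschitz feedback, unbounded recording noise, and learning such controllers from data.

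## Appendix

### A. Comparison with the optimal trajectory

Let $(x^*,x_c^*,u^*,y^*)$ be the trajectory of (1) and (3) with $x_c^*(0)=0$. This closed loop is stable, so its second moments are bounded. For a causal input $u$ applied with the same $(x(0),w,v)$, define

$$
e(t)=\mathbb E\big[\|x(t)-x^*(t)\|^2+\|u(t)-u^*(t)\|^2\big].
$$

**Lemma A.1 (Excess cost).** *If $u$ is causal and each $u(t)$ has finite second moment, then*

$$
\mathcal J-\mathcal J^*\lesssim\limsup_{T\to\infty}\frac1T\sum_{t<T}e(t).
$$

*If $u$ is causal and $\mathcal J<\infty$, then*

$$
\liminf_{T\to\infty}\frac1T\sum_{t<T}e(t)\lesssim\mathcal J-\mathcal J^* .
$$

*Proof.* Let $S\succeq0$ be the stabilizing solution of the regulator Riccati equation. Put $\Omega=R_u+B^{\mathsf T}SB$ and $K=\Omega^{-1}B^{\mathsf T}SA$. Let $\hat x(t)=\mathbb E[x(t)\mid\omega,y(0),\dots,y(t)]$ and $\varepsilon=u+K\hat x$.

We use the classical properties of the Kalman filter [13]: the error $x(t)-\hat x(t)$ is the same for all causal inputs, it is independent of $(\omega,y(0),\dots,y(t))$, and its covariance converges. Completing squares gives

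$$
\frac1T\mathbb E\Big[\sum_{t<T}(x^{\mathsf T}Q_xx+u^{\mathsf T}R_uu)+x(T)^{\mathsf T}Sx(T)\Big]=\mathcal J^*+\frac1T\sum_{t<T}\mathbb E\,\varepsilon^{\mathsf T}\Omega\varepsilon+o(1). \tag{7}
$$

Applied to $u^*$, this shows that the time average of $\mathbb E\|\varepsilon^*\|^2$ tends to zero. Since the two estimation errors coincide,

$$
\varepsilon-\varepsilon^*=(u-u^*)+K(x-x^*). \tag{8}
$$

The first claim follows from (7) and (8).

Now let $\mathcal J<\infty$, and choose $\Lambda$ such that $A-\Lambda Q_x^{1/2}$ is stable. The identity

$$
x(t+1)=(A-\Lambda Q_x^{1/2})x(t)+\Lambda Q_x^{1/2}x(t)+Bu(t)+w(t)
$$

shows that the time averages of $\mathbb E\|x(t)\|^2$ are bounded. Hence $\mathbb E\|x(T)\|^2$ is bounded along some sequence $T\to\infty$. Along it, (7) bounds the average of $\mathbb E\|\varepsilon-\varepsilon^*\|^2$ by a constant times $\mathcal J-\mathcal J^*+o(1)$. By (8), $x-x^*$ is the response from rest of the stable system $(A-BK,B)$ to $\varepsilon-\varepsilon^*$. This bounds $x-x^*$, and (8) then bounds $u-u^*$. ∎

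**Lemma A.2 (Bounded densities).** *Let $u$ be causal, $s\ge n$ and $\tau=L+n$. Put $Z=x_c^*(s)$ and $Y=y_{[s,s+\tau)}$. Let $\mathcal G_s$ be the sigma-field generated by $\omega$, $x(0)$, and the noises before time $s$. Then $Y$ given $\mathcal G_s$, and $(Z,Y)$ given $\omega$, have densities $\lesssim1$, uniformly in $s$ and $u$.*

*Proof.* Each $y(t)$ contains the additive term $v(t)$, which is independent of $x(t)$ and of all earlier variables. As $R_v\succ0$, multiplying the successive conditional densities proves the claim for $Y$.

The vector $Z$ is $\mathcal G_s$-measurable and independent of $\omega$, so it remains to bound its density. We have

$$
Z=E^nx_c^*(s-n)+[E^{n-1}F\ \cdots\ F]\,y^*_{[s-n,s)} .
$$

The matrix in brackets has full row rank by minimality. The vector $y^*_{[s-n,s)}$ depends on $v_{[s-n,s)}$ through a fixed block triangular matrix with identity diagonal. Thus $Z$ is a fixed surjective linear image of $v_{[s-n,s)}$ plus an independent vector, and its density is bounded uniformly in $s$. ∎

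### B. Proof of the lower bound in Theorem 2.1

We may assume that $\mathcal J-\mathcal J^*<1$ and $\sigma\le1$. Take any $\delta\in(0,1]$ with $\delta^2>\mathcal J-\mathcal J^*$. By Lemma A.1 and averaging over blocks of length $\tau$, there is $s\ge n$ with

$$
\sum_{t=s}^{s+\tau-1}e(t)\lesssim\delta^2. \tag{9}
$$

Let $Z,Y$ be as in Lemma A.2, and let $U=u_{[s,s+\tau)}$. By (4),

$$
U-\mathcal O_\tau Z-\mathcal T_\tau Y=(U-U^*)-\mathcal T_\tau(Y-Y^*).
$$

Markov's inequality therefore gives a constant $\kappa$ for which the event

$$
\mathcal E=\big\{\|U-\mathcal O_\tau Z-\mathcal T_\tau Y\|\le\kappa\delta,\ \ \|Z\|\le\kappa,\ \ \|Y\|\le\kappa\big\} \tag{10}
$$

has probability at least $1/2$. So far $u$ is any causal input. Now let $u(t)=f_t(\tilde y_z(t),\omega)$, with the rounding recorder.

*Step 1: $\sigma\lesssim\delta$.* Condition on $\mathcal G_s$. Then $Z$ is fixed, and $U$ is constant as $Y$ ranges over one rounding cube of side $\sigma$. The compensator is nonzero and $\tau\ge n_c+1$, so $\mathcal T_\tau\neq0$. Within each cube, (10) thus confines $Y$ to a slab of width $\lesssim\delta$, which fills a fraction $\lesssim\delta/\sigma$ of the cube. The cubes that meet $\{\|Y\|\le\kappa\}$ have total volume $\lesssim1$. Lemma A.2 gives $1/2\le\mathbb P(\mathcal E)\lesssim\delta/\sigma$.

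*Step 2: counting windows.* Let $\tilde U=\tilde u_{[s,s+L)}\in\sigma\mathbb Z^{mL}$. The triple $(\tilde U,Y,\omega)$ determines the first $L$ blocks of $U$ up to $\sigma$. By iterating the feedback, it determines the remaining blocks exactly. Since $\mathcal O_\tau$ is injective and $\sigma\lesssim\delta$, there is a Borel function $\hat Z$ such that

$$
\|Z-\hat Z(\tilde U,Y,\omega)\|\lesssim\delta\quad\text{on }\mathcal E. \tag{11}
$$

Fix $(Y,\omega)$. On $\mathcal E$, the point $\tilde U$ lies within distance $\lesssim\delta$ of the set

$$
\mathcal T_Ly_{[s,s+L)}+\{\mathcal O_L\xi:\|\xi\|\le\kappa\}.
$$

This is a bounded subset of an affine space of dimension $n_c-d_L$. Its neighborhood is covered by $\lesssim\delta^{-(n_c-d_L)}$ balls of radius $\lesssim\delta$. Each ball contains $\lesssim(\delta/\sigma)^{mL}$ points of $\sigma\mathbb Z^{mL}$. By (11), $Z$ belongs to a set determined by $(Y,\omega)$ whose volume is

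$$
\lesssim\delta^{n_c}\,\delta^{-(n_c-d_L)}(\delta/\sigma)^{mL}=\delta^{mL+d_L}\sigma^{-mL}.
$$

Integrating over $\|Y\|\le\kappa$ and using Lemma A.2, we obtain $1\lesssim\delta^{mL+d_L}\sigma^{-mL}$. Thus $\sigma^{\gamma_L}\lesssim\delta$. Letting $\delta^2$ decrease to $\mathcal J-\mathcal J^*$ completes the proof. ∎

### C. Storing the compensator state in the window

The construction uses an adaptive scale, as in zooming quantizers [14]. It also omits digits that the reader of the window can infer, as in coding with side information [15].

Write $d=d_L$ and $\mathcal U=\ker\mathcal O_L$. For $0\le i<L$, the map $E^i$ is injective on $\mathcal U$. Indeed, if $\theta\in\mathcal U$ and $E^i\theta=0$, then $GE^j\theta=0$ for all $j\ge0$, and observability gives $\theta=0$. A generic $\Pi\in\mathbb R^{d\times n_c}$ is injective on each of the $L$ subspaces $E^i\mathcal U$. Fix such a matrix and a constant $\kappa_0\ge1$ with

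$$
\kappa_0^{-1}\|\theta\|\le\|\Pi E^i\theta\|\le\kappa_0\|\theta\|,\qquad\theta\in\mathcal U,\quad0\le i<L. \tag{12}
$$

If $d=0$, the matrix $\Pi$ is omitted. For positive integers $b,g,M$, set

$$
\delta=2^{-Lb},\qquad N=\Big\lceil\big(L\,M^{n_c}\,2^{d(b+4g)}\big)^{1/m}\Big\rceil,
$$

and assume that

$$
0<6\sigma N\le\delta. \tag{13}
$$

We first define a dynamic controller, and then show that it has the form (5).

*State.* Start from $\xi(0)=0$ and $k(0)=0$. Put $\zeta(t+1)=E\xi(t)+F\tilde y(t)$. Let $k(t+1)$ be the least integer $k\ge\max\{0,k(t)-1\}$ with $\|\zeta(t+1)\|\le2^k$. Obtain $\xi(t+1)$ by rounding each entry of $\zeta(t+1)$ toward zero to a multiple of $2^{k(t+1)}\delta$. Then

$$
\|\xi(t)\|\le2^{k(t)},\qquad\|\xi(t+1)-E\xi(t)-F\tilde y(t)\|\le2^{k(t+1)}\delta. \tag{14}
$$

*Label.* The digit of $\alpha\in\mathbb R$ at position $\ell\in\mathbb Z$ is $\lfloor\alpha/2^\ell\rfloor\bmod2$. The *class* of position $\ell$ is $\lfloor\ell/b\rfloor\bmod L$, and the *phase* at time $t$ is $t\bmod L$.

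Let $I(t)$ be the set of positions in $[k(t)-Lb,\,k(t)-1]$ whose class equals the phase. It has $b$ elements and consists of at most two intervals. Hence at most $b+4g$ positions lie within distance $g$ of $I(t)$. The label at time $t$ lists:

1. the phase;
2. the integer vector $\xi(t)/(2^{k(t)}\delta)$ modulo $M$;
3. the digits of each entry of $\Pi\xi(t)$ at all positions within distance $g$ of $I(t)$, in increasing order and padded to length $b+4g$.

There are at most $N^m$ labels. We identify the label with a vector $\mu(t)\in\{0,\dots,N-1\}^m$ through a fixed injection.

*Input.* With $k=k(t)$, obtain $u_i(t)$ by rounding the $i$th entry of $G\xi(t)+H\tilde y(t)$ down to the set

$$
3\sigma\,2^{k}\big(1+2\mu_i(t)+2N\mathbb Z\big).
$$

By (13),

$$
\|u(t)-G\xi(t)-H\tilde y(t)\|\le2^{k(t)}\delta. \tag{15}
$$

The entries of $u(t)$ are nonzero multiples of $3\sigma$. Thus $\tilde u(t)$ is nonzero and determines $u(t)$. The largest power of two that divides $u_1(t)/(3\sigma)$ is $2^{k(t)}$, so $u(t)$ determines $k(t)$, and then $\mu(t)$.

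A *segment* consists of $L$ consecutive steps of this controller. It may start from any phase, any integer $k\ge0$, and any $\xi\in2^k\delta\mathbb Z^{n_c}$ with $\|\xi\|\le2^k$. It is *compatible* with a window $\tilde y_z(t)$ if it is driven by $\tilde y_{[t-L,t)}$ and its inputs are within $\sigma$ of $\tilde u_{[t-L,t)}$.

**Lemma C.1 (Exact recovery of the state).** *There are $g$ and $M$, independent of $b$ and $\sigma$, such that under (13) all segments compatible with a given window have the same phase, exponent $k$ and state $\xi$ at their last step.*

*Proof.* Take two compatible segments, and index their steps by $i=0,\dots,L-1$. Their inputs lie in $3\sigma\mathbb Z^m$ and differ by at most $2\sigma$, so they coincide. The segments therefore have the same exponents $k_i$ and the same labels.

Let $\Delta_i$ be the difference of their states, and put $h=2^{k_{L-1}}\delta$. The exponent decreases by at most one per step, so

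$$
2^{k_i}\delta\le2^Lh,\qquad2^{k_0}\le2^L2^{k_i}. \tag{16}
$$

From (14)–(16), $\|\Delta_{i+1}-E\Delta_i\|\lesssim h$ and $\|G\Delta_i\|\lesssim h$. Hence $\|\mathcal O_L\Delta_0\|\lesssim h$.

Let $\theta$ be the orthogonal projection of $\Delta_0$ onto $\mathcal U$. Then $\|\Delta_0-\theta\|\lesssim h$ and $\|\theta\|\lesssim\|\Delta_0\|\le2^{k_0+1}$. Thus there are $\kappa_1,\kappa_2\ge1$, depending only on $(E,G,L)$, such that for all $i$

$$
\|\Delta_i-E^i\theta\|\le\kappa_1h,\qquad\|\theta\|\le\kappa_22^{k_i}. \tag{17}
$$

Put $\kappa_3=\max\{2\kappa_0\kappa_1\|\Pi\|,\ 2^{L+2}\kappa_2\}$, and fix $g$ with $2^g\ge8\kappa_0\kappa_2$. We claim that $\|\theta\|\le\kappa_3h$.

Suppose not, and let $\ell$ be the integer with

$$
2^\ell\le\frac{\|\theta\|}{2\kappa_2}<2^{\ell+1}.
$$

By (17), $\ell\le k_i-1$ for every $i$. By (16), $2^\ell>\kappa_3h/(4\kappa_2)\ge2^Lh\ge2^{k_i}\delta$, so $\ell\ge k_i-Lb$ for every $i$. One step $i$ has phase equal to the class of $\ell$. Its label contains all the digits of $\Pi\xi$ at positions $\ell-g,\dots,\ell+g$.

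If two real numbers $\alpha,\alpha'$ share these digits, then

$$
\lfloor\alpha/2^{\ell-g}\rfloor\equiv\lfloor\alpha'/2^{\ell-g}\rfloor\pmod{2^{2g+1}}.
$$

Consequently $|\alpha-\alpha'|<2^{\ell-g}$ or $|\alpha-\alpha'|>2^{\ell+g}$. Applied to each entry, this gives $\|\Pi\Delta_i\|\notin[2^{\ell-g},2^{\ell+g}]$. On the other hand, (12), (17) and $\|\theta\|>\kappa_3h$ give

$$
2^{\ell-g}\le\frac{\|\theta\|}{2\kappa_0}\le\|\Pi\Delta_i\|\le2\kappa_0\|\theta\|\le2^{\ell+g}.
$$

This contradiction proves the claim.

It follows that $\|\Delta_{L-1}\|\le\kappa_4h$, where $\kappa_4=\kappa_1+\|E^{L-1}\|\kappa_3$. Fix an integer $M>\kappa_4$. The last labels agree, so every entry of $\Delta_{L-1}/h$ is a multiple of $M$. Hence $\Delta_{L-1}=0$. ∎

### D. Completion of the proof of Theorem 2.1

*Upper bound in (ii).* Fix $g$ and $M$ as in Lemma C.1. Then $N\le\kappa_52^{db/m}$ for a constant $\kappa_5$. Let $b$ be the largest integer with $6\kappa_5\sigma\le2^{-b(L+d/m)}$. For small $\sigma$ we have $b\ge1$, condition (13) holds, and maximality of $b$ gives

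$$
\delta=2^{-Lb}\lesssim\sigma^{\gamma_L}. \tag{18}
$$

We check that the controller of Appendix C has the form (5). If $t<L$, the number of zero input records reveals $t$. The window then contains $\tilde y(0),\dots,\tilde y(t)$, which determine $u(t)$. If $t\ge L$, Lemma C.1 recovers the phase, exponent and state at time $t-1$. Together with $\tilde y(t-1)$ and $\tilde y(t)$, these determine $u(t)$. Set $f=0$ on all remaining windows.

Segments have countably many initial data. For each of these, the compatible windows form a Borel set on which the next input is a Borel function. Hence $f$ is Borel. It does not depend on the recorder.

Now fix any recorder, and let $r(t)=2^{k(t)}\ge1$. The definition of $k$ gives

$$
r(t+1)\le1+\tfrac12r(t)+2\|\zeta(t+1)\|. \tag{19}
$$

By induction, all signals have finite second moments. For a process $X$, write

$$
|X|_T=\Big(\frac1T\sum_{t<T}\mathbb E\|X(t)\|^2\Big)^{1/2}.
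$$

By (14), (15) and $\sigma\le\delta$, the pair $(\xi,u)$ satisfies (3) up to additive errors. The error is $\lesssim\delta r(t+1)$ in the state equation and $\lesssim\delta r(t)$ in the output equation. The difference $D=(x-x^*,\xi-x_c^*)$ is the response from rest of the stable optimal closed loop to these errors. Therefore, uniformly in $T$,

$$
|D|_T+|u-u^*|_T\lesssim\delta\,|r|_T. \tag{20}
$$

Moreover, $\|\zeta(t+1)\|\lesssim1+\|x_c^*(t)\|+\|y^*(t)\|+\|D(t)\|$. Inserting this in (19) and absorbing the term $\frac12|r|_T$ gives

$$
|r|_T\lesssim1+|D|_T\lesssim1+\delta|r|_T.
$$

For small $\sigma$, the last term can also be absorbed, so $|r|_T\lesssim1$. Now (20), Lemma A.1 and (18) yield $\mathcal J-\mathcal J^*\lesssim\delta^2\lesssim\sigma^{2\gamma_L}$. None of the constants depends on the recorder. ∎

*Part (i).* We adapt the device of [7], [8] so that the input also stores a clock. It suffices to take $L=1$. Let $\iota$ be an injection from $\mathbb Z_{\ge0}\times\mathbb Q^{n_c}$ into the positive integers. Set $\xi(0)=0$, and obtain $\xi(t)$ by rounding the entries of $E\xi(t-1)+Fy(t-1)$ down to $2^{-t}\mathbb Z$. Obtain $u(t)$ by rounding the entries of $G\xi(t)+Hy(t)$ down to

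$$
\iota(t,\xi(t))\sqrt2+2^{-t}\mathbb Z .
$$

The sets $j\sqrt2+\mathbb Q$, $j\ge1$, are disjoint and do not contain zero. Hence $u(t-1)=0$ signals that $t=0$, and otherwise $u(t-1)$ determines $(t-1,\xi(t-1))$. Thus $u(t)$ is a fixed Borel function of $(u(t-1),y(t-1),y(t))$. The errors in (3) are at most $2^{-t}$, so $e(t)\to0$ by stability. Lemma A.1 gives $\mathcal J=\mathcal J^*$. ∎

### E. Proof of Lemma 3.1

*(i)* For $L\ge\nu$, the matrix $\mathcal W$ is injective, so $\mathcal K_L\mathcal W=\mathcal V$. Let $q$ be the forward shift, and write

$$
u(t)-\mathcal K_Ly_z(t)=R(q)\begin{bmatrix}u\\y\end{bmatrix}(t-L).
$$

The polynomial matrix $R$ has degree $L$, and the input block of its leading coefficient is $I_m$. It annihilates every trajectory of (3).

Suppose that $aR(\lambda)=0$ for some $\lambda\in\mathbb C$ and a nonzero complex row vector $a$. Then $aR(q)=(q-\lambda)\rho(q)$, where $\rho\ne0$ has degree $L-1$. Let $\Gamma$ be the transfer function of (3). From $R\,[\Gamma^{\mathsf T}\ I]^{\mathsf T}=0$ we get $\rho\,[\Gamma^{\mathsf T}\ I]^{\mathsf T}=0$. Since $(E,F)$ is controllable, $\rho$ also annihilates every trajectory of (3).

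The coefficient vector of $\rho$, padded with zeros for $y(t)$, thus lies in the left kernel of $\mathcal W$. It is therefore orthogonal to the rows of $\mathcal V\mathcal W^\dagger$. So $\rho$ is orthogonal to $(q-\lambda)\rho$ in the Euclidean inner product of coefficients, and

$$
\|\rho\|_2^2=\|q\rho\|_2^2=\|(q-\lambda)\rho\|_2^2+|\lambda|^2\|\rho\|_2^2 .
$$

This forces $|\lambda|<1$.

For $|\lambda|\ge1$, it follows that $\ker R(\lambda)$ has dimension $p$. This kernel contains

$$
\{(G\xi_0+Hy_0,\ y_0):(\lambda I-E)\xi_0=Fy_0\},
$$

which also has dimension $p$ by minimality. The two spaces are equal. A nonzero mode $\lambda^t(x_0,u_0)$ of the loop closed by $\mathcal K_L$ would then give a nonzero mode of the stable loop (1), (3). Hence $\mathcal K_L$ is internally stabilizing.

Finally, $u^*=\mathcal K_Ly_z^*$, while $\|u-\mathcal K_Ly_z\|\lesssim\sigma$. Stability gives $e(t)\lesssim\sigma^2$, and Lemma A.1 applies.

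*(ii)* Let $\mathcal K$ have cost $\mathcal J^*$. For every $\delta\in(0,1]$, there is $s\ge n$ that satisfies (9). Put $X=(x_c^*(s),y^*_{[s,s+L+1)})$. Then

$$
\mathbb E\|(\mathcal V-\mathcal K\mathcal W)X\|^2\lesssim(1+\|\mathcal K\|)^2\delta^2 .
$$

The Gaussian vector $X$ has bounded covariance and, by Lemma A.2, bounded density. Its covariance is therefore bounded below, uniformly in $s$. Letting $\delta\to0$ gives $\mathcal K\mathcal W=\mathcal V$.

In particular, $\ker\mathcal O_L\subseteq\ker GE^L$. So $\ker\mathcal O_L$ is $E$-invariant and contained in $\ker G$, and observability gives $d_L=0$. The converse is (i).

For $L\ge\nu$, the left kernel of $\mathcal W$ has dimension $mL-n_c$. If it is trivial, the equation $\mathcal K\mathcal W=\mathcal V$ has one solution. Otherwise, small perturbations of $\mathcal K_L$ with rows in this kernel remain stabilizing and generate the same input $u^*$.

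*(iii)* Let $mL\ge n_c$. Append $mL-n_c$ decoupled stable states to (3). For compensators of order $mL$, the determinant of $\mathcal O_L$ is a nonzero polynomial in $(E,G)$, as a block shift shows. An arbitrarily small perturbation therefore makes $\mathcal O_L$ invertible. It preserves closed-loop stability and changes the cost arbitrarily little. The gain $\mathcal V\mathcal W^{-1}$ of the perturbed compensator reproduces its input, so the infimum is $\mathcal J^*$.

Now let $mL<n_c$, and take a gain with $\mathcal J-\mathcal J^*<\delta^2\le1$. In (10), $U$ is a linear function of $Y$ and of $u_{[s,s+L)}\in\mathbb R^{mL}$. For fixed $Y$, the event $\mathcal E$ confines $Z$ to a bounded set within distance $\lesssim\delta$ of an affine space of dimension at most $mL$. Lemma A.2 gives $1/2\le\mathbb P(\mathcal E)\lesssim\delta^{n_c-mL}$, with a constant independent of the gain. Hence $\mathcal J-\mathcal J^*$ is bounded away from zero. ∎
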